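# Logarithmic Bayes Regret of Modified Meta-Thompson Sampling for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning lets a bandit agent use earlier tasks to learn the prior from which new tasks are drawn. Li, Liang and Xie introduced Meta-TSLB for linear contextual bandits. Assuming that the smallest eigenvalue of the design matrix grows linearly, they bounded its Bayes regret over $m$ tasks of $n$ rounds by $O((m+\log m)\sqrt{n\log n})$. This paper proves an $O(m\log n)$ bound for the same algorithm under the same assumption. No gap, margin or distributional condition is placed on the contexts. The explicit dependence on the number of arms drops from $k$ to $\sqrt{\log k}$, and the term due to the unknown prior does not grow with $n$. We also prove that every agent has regret $\Omega(m\log n)$ on every nondegenerate context sequence, so the new rate is optimal. Finally, we show that when the eigenvalue assumption is dropped and the arms are separated, the optimal worst-case rate is $mn^{1/3}$ up to logarithmic factors.

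## I. Introduction

In a contextual bandit, an agent sees a feature vector for each of $k$ arms, pulls one arm and observes its reward. Over $n$ rounds it must balance learning the rewards against collecting them. In a linear bandit the mean reward is the inner product of the feature vector with an unknown $\mu\in\mathbb R^d$. Thompson Sampling (TS) is a standard algorithm for this problem [2], [3], and it requires a prior on $\mu$.

In 2021, Kveton et al. [4] proposed Meta-TS, which learns this prior from a sequence of $m$ tasks. Li, Liang and Xie [1] modified it for linear bandits and called the result Meta-TSLB. Their main theorem gives Bayes regret $O((m+\log m)\sqrt{n\log n})$ under an eigenvalue growth assumption. Related algorithms have been analyzed without that assumption. Basu et al. [5] and Hong et al. [6] obtained $\tilde O(m\sqrt n)$ bounds for fully Bayesian versions of TS. Peleg et al. [7] bounded the cost of learning the prior by $\tilde O(\sqrt{mn})$, using forced exploration. Guan and Xiong [8] proved $O(m\sqrt{n\log n})$ for hierarchical TS, and a gap-dependent $O(m\log(mn)\log n)$ bound for an upper confidence bound algorithm. For a single task, Zhu et al. [9] separated the effect of the prior from the $\sqrt n$ term.

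Faster single-task rates are known for fixed arms and for random contexts. For multi-armed bandits, Lai [10] and Atsidakou et al. [11] obtained $\log^2n$ Bayes regret by integrating the gaps against the prior. For random contexts, greedy algorithms have logarithmic or polylogarithmic regret under margin or anti-concentration conditions [12], [13]. Raghavan et al. [14] proved $\tilde O(n^{1/3})$ Bayes regret for contexts with independent Gaussian perturbations. Singhvi et al. [15] studied i.i.d. isotropic Gaussian contexts in the limit where $n$ is proportional to $d$. There the per-round regret of TS with the correct prior is proportional to the posterior variance, and at most twice the optimum.

In this paper, we improve the main theorem of [1] to $O(m\log n)$ and prove matching lower bounds. The analysis of [1] charges each round the posterior standard deviation. We show that the posterior variance suffices, for every fixed context sequence and even when the prior mean is wrong. The reason is the one behind [10], [11]: a smooth prior makes near ties rare. We exploit it through a convex comparison of Gaussian vectors, which needs no confidence intervals and no randomness in the contexts. Convexity of the optimal reward was used to analyze TS in [16], [17], and Gaussian smoothing of this function is a known tool in online learning [18]. We then treat Meta-TS, infinitely many arms, and contexts without eigenvalue growth.

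## II. Problem Statement

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the $l_2$-norm, $\preceq$ for the positive semidefinite order, and $\log_+x=\max\{\log x,0\}$. The symbols $Z$ and $\zeta$ denote a standard Gaussian vector and scalar, independent of everything else.

The model is that of [1]. A vector $\mu_*$ is drawn from the meta-prior $Q=\mathcal N(\mu_Q,v^2\Sigma_Q)$. Instances $\mu_1,\dots,\mu_m$ are then drawn independently from $P_*=\mathcal N(\mu_*,v^2\Sigma_*)$. The agent knows $v$, $\mu_Q$ and the positive definite matrices $\Sigma_Q,\Sigma_*$, but not $\mu_*$.

In round $t$ of task $s$, the agent pulls $A_{s,t}\in[k]$ and observes $b_{A_{s,t}}(t)^T\mu_s$ plus independent $\mathcal N(0,v^2)$ noise. The contexts satisfy $\|b_i(t)\|\le1$, are common to all tasks, and are fixed in advance. Random contexts that are independent of all other randomness are covered by conditioning. The Bayes regret is

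$$R(m,n;P_*)=\sum_{s=1}^m\sum_{t=1}^n\mathbb E\Big[\max_i b_i(t)^T\mu_s-b_{A_{s,t}}(t)^T\mu_s\,\Big|\,\mu_*\Big].$$

As in [1], $\lambda_{\min}$ and $\lambda_{\max}$ without an argument are the extreme eigenvalues of $\Sigma_*^{-1}$.

## III. Modified Meta-Thompson Sampling for Linear Bandits

We describe the algorithms in the normalized coordinates

$$x_i(t)=\Sigma_*^{1/2}b_i(t),\qquad \theta_s=\Sigma_*^{-1/2}\mu_s/v,\qquad \theta_*=\Sigma_*^{-1/2}\mu_*/v,$$

and we divide all rewards by $v$. Then $\theta_s\sim\mathcal N(\theta_*,I)$, and arm $x$ has reward $\mathcal N(x^T\theta_s,1)$. The original regret is $v$ times the normalized regret. The meta-prior becomes $\mathcal N(\bar\theta_1,S_1)$, where $\bar\theta_1=\Sigma_*^{-1/2}\mu_Q/v$ and $S_1=\Sigma_*^{-1/2}\Sigma_Q\Sigma_*^{-1/2}$.

Within a task, let $X_t=x_{A_t}(t)$ be the pulled context and $y_t$ its normalized reward. Put

$$\Gamma_t=\Big(I+\sum_{\tau<t}X_\tau X_\tau^T\Big)^{-1},\qquad Y_t=\sum_{\tau<t}X_\tau y_\tau .$$

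**Algorithm 1 (TS with prior $\mathcal N(\bar\theta,I)$).** For $t=1,\dots,n$, sample $\tilde\theta_t\sim\mathcal N(\Gamma_t(\bar\theta+Y_t),\Gamma_t)$ and pull an arm maximizing $x_i(t)^T\tilde\theta_t$.

**Algorithm 2 (Meta-TSLB [1]).** For $s=1,\dots,m$, run Algorithm 1 on task $s$ with prior $\mathcal N(\bar\theta_s,I)$, then update $(\bar\theta_s,S_s)$ by Lemma 1.

Meta-TS [4] differs only in that it uses a sample from $\mathcal N(\bar\theta_s,S_s)$ as the prior mean in task $s$.

**Lemma 1** ([1, Lemma 1]). *Given the history $H_{1:s}$ of the first $s$ tasks, $\theta_*\sim\mathcal N(\bar\theta_{s+1},S_{s+1})$, where*

$$S_{s+1}^{-1}=S_s^{-1}+I-\Gamma_{n+1},\qquad S_{s+1}^{-1}\bar\theta_{s+1}=S_s^{-1}\bar\theta_s+\Gamma_{n+1}Y_{n+1},$$

*and $\Gamma_{n+1},Y_{n+1}$ are computed from task $s$.*

## IV. Regret Bound of Meta-TSLB

We first analyze a single round of TS. We then state the main result (Theorem 1), its version for Meta-TS (Theorem 2), and the lower bounds (Theorem 3). The proofs are in the Appendix.

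### A. Key Lemmas

Let $B(t)=\Sigma_*^{-1}+\sum_{\tau<t}b_{A_\tau}(\tau)b_{A_\tau}(\tau)^T$. The following is Assumption 1 of [1].

**Assumption 1.** There is $\vartheta>0$ such that $\lambda_{\min}(B(t))\ge4\vartheta(t-1)$ for every $t\in[n]$ and every sequence of pulled arms.

As in [1], rates in $n$ treat $\vartheta$ as a constant. Define

$$\kappa=\frac{\lambda_{\max}}{4\vartheta},\qquad c_t=\min\Big\{1,\frac{\kappa}{t-1}\Big\},\qquad \underline c_t=\frac{\lambda_{\min}}{\lambda_{\min}+t-1},$$

with $c_1=1$. Since $\Gamma_t=\Sigma_*^{-1/2}B(t)^{-1}\Sigma_*^{-1/2}$ and $\|X_\tau\|^2\le1/\lambda_{\min}$, we have

$$\underline c_tI\preceq\Gamma_t\preceq c_tI. \tag{1}$$

Only the right inequality uses Assumption 1.

Let $h_t(\theta)=\max_ix_i(t)^T\theta$, and let $x_t^*(\theta)$ be the maximizing context of smallest index. For independent $\theta,\theta'\sim\mathcal N(\theta_*,I)$, put

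$$w_t=\mathbb E\,h_t(Z),\qquad \rho_t=\mathbb E\big[h_t(\theta)-x_t^*(\theta')^T\theta\big],\qquad w=\max_{t\in[n]}w_t .$$

Thus $w_t$ is the Gaussian width of the arms of round $t$. The number $\rho_t$ is the regret that TS would incur on these arms with the true prior and no data. By Lemma 6 in the Appendix and the standard bound on a maximum of Gaussians,

$$0\le\rho_t\le w_t\le w\le\sqrt{2\log k/\lambda_{\min}} .$$

The posterior mean and covariance are dependent, because the arms are chosen adaptively. The next lemma lets us ignore that dependence.

**Lemma 2.** *Let $a$ be a random vector and $\Gamma\succeq0$ a random matrix with $a+\Gamma^{1/2}Z\sim\mathcal N(\theta_*,I)$. Let $u\ge-1$ be a constant, and let $\Gamma'$ be a function of $(a,\Gamma)$ with $0\preceq\Gamma'\preceq\Gamma+uI$. Then for every convex Lipschitz function $h$,*

$$\mathbb E\,h\big(a+(\Gamma')^{1/2}Z\big)\le\mathbb E\,h\big(\theta_*+\sqrt{1+u}\,Z\big).$$

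Lemma 3 takes the place of a margin condition.

**Lemma 3.** *Let $\theta\sim\mathcal N(\theta_*,I)$. Let $X$ be a random context of round $t$, depending on $\theta$ in any way, and put $\Delta=h_t(\theta)-X^T\theta$. If $\Delta\le r\|X-x_t^*(\theta)\|$ almost surely for a constant $r\ge0$, then $\mathbb E\Delta\le6r^2w_t$.*

Together these lemmas control TS with a wrong prior mean.

**Lemma 4.** *Suppose Assumption 1 holds. Run TS with prior $\mathcal N(\theta_*+e,I)$, for a fixed vector $e$, on an instance $\theta\sim\mathcal N(\theta_*,I)$. Its expected normalized regret in round $t$ satisfies*

$$\mathrm{reg}_t\le w_t\big(c_t+4c_t^{3/2}\|e\|+6c_t^2\|e\|^2\big). \tag{2}$$

*Moreover, for every $\varepsilon\in(0,1]$,*

$$\underline c_t\rho_t-D_t\le\mathrm{reg}_t\le c_t\rho_t+D_t,\qquad D_t=w_tc_t^{3/2}\Big(21\sqrt d\,\varepsilon+\frac{12\|e\|^2}{\varepsilon}\Big). \tag{3}$$

The leading term is of order $1/t$, and every term containing $e$ is summable in $t$. In Lemmas 2 and 3 of [1], both contributions are of order $1/\sqrt t$ per round.

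### B. Regret Analysis on Meta-TSLB

Lemma 5 bounds the total error of the learned prior means. Define

$$\mathcal E=\sum_{s=1}^m\mathbb E\big[\|\bar\theta_s-\theta_*\|^2\,\big|\,\mu_*\big],\qquad q=\lambda_{\max}(S_1),\qquad \Lambda=\sum_{s=1}^m\frac{q}{1+q(1-c_n)(s-1)} .$$

We always have $\Lambda\le mq$. If $n\ge2\kappa+1$, then $c_n\le1/2$ and so $\Lambda\le q+2\log(1+qm)$.

**Lemma 5.** *Suppose Assumption 1 holds and the agent is Meta-TSLB or Meta-TS. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mu_*\sim Q$,*

$$\mathcal E\le U_\delta:=\Lambda\big(2d+4\log(1/\delta)\big).$$

*If $n\ge2\kappa+1$, then for every $\mu_*$,*

$$\mathcal E\le U_*:=2\Lambda\big(2d+v^{-2}(\mu_*-\mu_Q)^T\Sigma_Q^{-1}(\mu_*-\mu_Q)\big).$$

We can now state the main result.

**Theorem 1.** *Suppose Assumption 1 holds, and let $U=U_\delta$. With probability at least $1-\delta$ over $\mu_*\sim Q$, the Bayes regret of Meta-TSLB satisfies*

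$$R(m,n;P_*)\le mvw\Big(1+\kappa+\kappa\log_+\frac n\kappa\Big)+vw(1+3\kappa)\big(4\sqrt{mU}+6U\big). \tag{4}$$

*On the same event,*

$$mv\sum_{t=1}^n\underline c_t\rho_t-D\;\le\;R(m,n;P_*)\;\le\;mv\sum_{t=1}^nc_t\rho_t+D, \tag{5}$$

*where $D=33vw(1+3\kappa)\big(d^{1/4}\sqrt{mU}+U\big)$. If $n\ge2\kappa+1$, then (4) and (5) also hold for every $\mu_*$ with $U=U_*$.*

In terms of $m$ and $n$, bound (4) is

$$O\big(m\log n+\sqrt{m\log m}\big)=O(m\log n)$$

for $n\ge2\kappa+1$, and $O(m)$ for smaller $n$. Besides replacing $\sqrt{n\log n}$ by $\log n$, it improves Theorem 1 of [1] in three ways.

- The first term of (4) is the bound that Lemma 4 gives for TS with the true prior. The second term, due to learning the prior, is $O(\sqrt{m\log m})$ uniformly in $n\ge2\kappa+1$. The corresponding term in [1] grows linearly in $m$ and like $\sqrt{n\log n}$ in $n$.
- The explicit factor $k$ becomes $\sqrt{\log k}$, and there is no dependence on $\|\mu_Q\|$.
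- The condition $\lambda_{\max}(\Sigma_Q)\ge2/(175\lambda_{\min})$ is not needed, and the failure probability is $\delta$ rather than $(m+1)\delta$.

The last statement of the theorem also addresses the generalization question raised in [1]. If the meta-prior is centered at the wrong place, only the terms that do not grow with $n$ are affected.

### C. Regret Analysis on Meta-TS Applied to Linear Bandits

Sampling the prior mean adds at most $d\Lambda$ to its total squared error. This gives the same improvement of Theorem 2 of [1].

**Theorem 2.** *Theorem 1 holds for Meta-TS with $U$ replaced by $U+d\Lambda$. In particular, the Bayes regret of Meta-TS is $O(m\log n)$ under Assumption 1.*

### D. Lower Bounds

**Theorem 3.** *The following hold for every agent, even one that is told $\mu_*$.*

*(a) For every context sequence and every $\mu_*$,*

$$R(m,n;P_*)\ge\frac{mv}2\sum_{t=1}^n\underline c_t\rho_t-5mvw\sqrt d\,(1+\lambda_{\min}),$$

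*and $\rho_t\ge2^{-d-1}\exp(-2\|\theta_*\|^2)\,w_t$.*

*(b) Let $k=2^\ell$ with $1\le\ell\le d$, and let $\Sigma_*=\Sigma_Q=I$ and $\mu_Q=0$. There are contexts satisfying Assumption 1 with $\kappa=2d$ for which*

$$\mathbb E_{\mu_*\sim Q}\,R(m,n;P_*)\ge\frac{mvd\sqrt\ell}{8}\log\frac{n+3d+1}{3d+2}.$$

Call a context sequence *nondegenerate* if every round contains two arms whose distance exceeds a fixed positive constant. Then $\inf_tw_t>0$ by (6) below. Since $\sum_t\underline c_t\ge\lambda_{\min}\log(1+n/\lambda_{\min})$, part (a) gives $\Omega(m\log n)$ for large $n$. Hence Meta-TSLB attains the optimal rate $\Theta(m\log n)$ for every $\mu_*$ and every nondegenerate sequence satisfying Assumption 1.

Part (b) matches the first term of (4) in $d$ and $k$ as well. On those contexts, that term is of order $mvd\sqrt{\log k}\,\log n$.

The constant in that term cannot be reduced either. Take $d=1$, arms $\pm1$, $\Sigma_*=1/\lambda$ and $\mu_*=0$. Then we may take $\kappa=\lambda$, we have $\rho_t=w$, and both $\sum_tc_t$ and $\sum_t\underline c_t$ equal $\kappa\log n+O(1)$. By (5), Meta-TSLB has regret $mvw\kappa\log n+O(m)$. By part (a), no agent improves the leading term by more than a factor of two.

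## V. Extended Versions of Linear Bandits

### A. Linear Bandits with Infinite Arms

Let the arms of round $t$ form any compact subset of the unit ball, with maximizers selected measurably. The proofs of Theorems 1, 2 and 3(a) use the arm set only through $h_t$, its maximizers and the norm bound. These results therefore hold unchanged, with

$$w\le\mathbb E\|\Sigma_*^{1/2}Z\|\le\sqrt{\operatorname{tr}\Sigma_*}.$$

In [1], infinite arm sets were studied only experimentally.

### B. Linear Bandits without Eigenvalue Growth

We now drop Assumption 1. Call the arms *$\eta$-separated* if any two distinct contexts of the same round satisfy $\|x_i(t)-x_j(t)\|\ge\eta$.

For the upper bound we widen the prior of task $s$ from $\mathcal N(\bar\theta_s,I)$ to $\mathcal N(\bar\theta_s,I+S_s)$. The resulting algorithm is AdaTS [5], here run without forced exploration. Put

$$\bar\sigma^2=\frac{1+q}{\lambda_{\min}},\qquad K=16(1+\bar\sigma^2)\Big[1+d\log(kn)\log\Big(1+\frac{n\bar\sigma^2}{d}\Big)\Big].$$

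**Theorem 4.** *(a) For every sequence of $k$ $\eta$-separated arms, AdaTS satisfies*

$$\mathbb E_{\mu_*\sim Q}\,R(m,n;P_*)\le4mv\big(K^2wn/\eta^2\big)^{1/3}.$$

*(b) Let $d=k=2$, $\Sigma_*=I$ and $n\ge512$. Take $b_1(t)=0$ and $b_2(t)=(1,t/n)^T/\sqrt2$, so that $\eta=1/\sqrt2$. There is an absolute constant $C>0$ such that, for every $\mu_*$ and every agent, even one that is told $\mu_*$,*

$$R(m,n;P_*)\ge C\exp(-\|\theta_*\|^2)\,mv\,n^{1/3}.$$

Thus no agent keeps a logarithmic bound once Assumption 1 is simply removed. Raghavan et al. [14] obtained the exponent $1/3$ as an upper bound for randomly perturbed contexts. Part (a) uses the same kind of split into small and large gaps, with Lemma 3 replacing the perturbation.

Separation is needed in part (a). Take $d=1$, $\Sigma_*=1$ and arms $\pm n^{-1/2}$, so that $\Gamma_t\ge1/2$ in every round. Lemma 2 with $\Gamma'=0$ and $u=-1/2$ shows that every agent has regret at least

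$$mv\sqrt n\,\big(\mathbb E|\theta_*+\zeta|-\mathbb E|\theta_*+\zeta/\sqrt2|\big)=\Omega(m\sqrt n).$$

## VI. Conclusion

Under the eigenvalue assumption of [1], Meta-TSLB and Meta-TS have Bayes regret $O(m\log n)$, and this rate is optimal on every nondegenerate context sequence. Without the assumption, the optimal worst-case rate for separated arms is $mn^{1/3}$ up to logarithmic factors.

Two questions remain open. For general contexts, the leading terms of (5) and Theorem 3(a) differ asymptotically by the factor $2\kappa/\lambda_{\min}$. Also, Theorem 4(a) is proved for the widened prior only, and not for Meta-TSLB itself.

## APPENDIX

### A. Preliminary Lemmas

All proofs use normalized coordinates. For a fixed round $t$ and fixed $\theta_*$, write $h=h_t$, $x^*=x_t^*$, $x_i=x_i(t)$ and

$$F(\tau)=\mathbb E\,h(\theta_*+\tau Z).$$

For any two arms,

$$w_t\ge\mathbb E\max\{x_i^TZ,x_j^TZ\}=\|x_i-x_j\|/\sqrt{2\pi}. \tag{6}$$

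**Lemma 6.** *We have $0\le\rho_t\le w_t$. For $u\ge0$,*

$$F(\sqrt{1+u})-F(1)\le\min\Big\{\frac{uw_t}2,\ \frac{u\rho_t}2+\frac54\sqrt d\,w_tu^2\Big\}. \tag{7}$$

*For $u\in[0,1]$,*

$$F(1)-F(\sqrt{1-u})\ge\frac{u\rho_t}2-5\sqrt d\,w_tu^2. \tag{8}$$

*Proof.* The function $F$ is even and convex, so it is nondecreasing on $[0,\infty)$. The function $h$ is Lipschitz with gradient $x^*$ almost everywhere. Hence for $\tau>0$,

$$0\le F'(\tau)=\mathbb E\big[x^*(\theta_*+\tau Z)^TZ\big]\le\mathbb E\,h(Z)=w_t .$$

In the definition of $\rho_t$ the vectors $\theta,\theta'$ are i.i.d., so $\rho_t=\mathbb E[x^*(\theta')^T(\theta'-\theta_*)]=F'(1)$.

Next we bound $F''$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I)$. Since $\mathbb E[x_1^TZ]=0$,

$$\tau F'(\tau)=\int\big(x^*(\theta_*+y)-x_1\big)^Ty\,\varphi_\tau(y)\,dy .$$

Differentiating the density in $\tau$ gives

$$F'(\tau)+\tau F''(\tau)=\mathbb E\Big[\big(x^*(\theta_*+\tau Z)-x_1\big)^TZ\,\big(\|Z\|^2-d\big)\Big].$$

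The first factor is at most $G=\max_{i,j}(x_i-x_j)^TZ$ in absolute value. We have $\mathbb EG=2w_t$, and $G$ is $\sqrt{2\pi}\,w_t$-Lipschitz in $Z$ by (6). The Gaussian Poincaré inequality states that an $L$-Lipschitz function of $Z$ has variance at most $L^2$. Hence $\mathbb EG^2\le(4+2\pi)w_t^2$. Since $\operatorname{Var}\|Z\|^2=2d$ and $F'\ge0$, the Cauchy–Schwarz inequality gives

$$F''(\tau)\le5\sqrt d\,w_t/\tau .$$

For $\tau\ge1$ we have $\int_1^\tau(\tau-y)y^{-1}dy\le(\tau-1)^2$. For $0\le\tau<1$ we have $\int_\tau^1(y-\tau)y^{-1}dy\le(1-\tau)^2$. Taylor's formula therefore gives

$$F(\tau)\le F(1)+(\tau-1)\rho_t+5\sqrt d\,w_t(\tau-1)^2\qquad(\tau\ge0).$$

Inequality (7) follows from this, $F'\le w_t$, and $\sqrt{1+u}-1\le u/2$. Inequality (8) follows from it and $u/2\le1-\sqrt{1-u}\le u$. ∎

Comparing sums with integrals also gives

$$\sum_{t=1}^nc_t\le1+\kappa+\kappa\log_+\frac n\kappa,\qquad \sum_{t=1}^nc_t^2\le\sum_{t=1}^nc_t^{3/2}\le1+3\kappa,\qquad \sum_{t=1}^n\underline c_t^2\le1+\lambda_{\min}. \tag{9}$$

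### B. Proof of Lemma 1

Given the history, the probabilities of the pulled arms do not depend on $\theta_s$ or $\theta_*$. Write $\Gamma=\Gamma_{n+1}$ and $Y=Y_{n+1}$. As a function of $\theta_*$, the likelihood of task $s$ is then proportional to

$$\int\exp\Big(Y^T\theta-\tfrac12\theta^T(\Gamma^{-1}-I)\theta-\tfrac12\|\theta-\theta_*\|^2\Big)d\theta\ \propto\ \exp\Big(\theta_*^T\Gamma Y-\tfrac12\theta_*^T(I-\Gamma)\theta_*\Big).$$

Multiplying by the density of $\mathcal N(\bar\theta_s,S_s)$ proves the claim. ∎

### C. Proof of Lemma 2

The hypothesis gives $\Gamma+uI\succeq0$, so $V=a+(\Gamma+uI)^{1/2}Z$ is well defined. Its characteristic function is

$$\mathbb E\exp(\mathrm i\omega^TV)=\mathbb E\exp\big(\mathrm i\omega^Ta-\tfrac12\omega^T\Gamma\omega\big)\cdot\exp\big(-\tfrac u2\|\omega\|^2\big).$$

The first factor is the characteristic function of $a+\Gamma^{1/2}Z\sim\mathcal N(\theta_*,I)$. Hence $V\sim\mathcal N(\theta_*,(1+u)I)$.

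Given $(a,\Gamma)$, the vector $V$ has the law of $a+(\Gamma')^{1/2}Z$ plus an independent centered Gaussian vector with covariance $\Gamma+uI-\Gamma'$. Jensen's inequality completes the proof. ∎

### D. Proof of Lemma 3

Write $x^*=x^*(\theta)$. Keeping only the two arms $x^*$ and $X$ in the maximum gives

$$h(\theta+2rZ)\ge h(\theta)+2r\,(x^*)^TZ+\big(2r(X-x^*)^TZ-\Delta\big)_+ .$$

Condition on $(\theta,X)$. The middle term has mean zero. Since $r\|X-x^*\|\ge\Delta\ge0$, the last term has mean

$$\mathbb E_\zeta\big(2r\|X-x^*\|\zeta-\Delta\big)_+\ge\Delta\,\mathbb E(2\zeta-1)_+\ge\Delta/3,$$

where we used $\mathbb E(2\zeta-1)_+=0.395\ldots$. Taking expectations and applying (7),

$$\mathbb E\Delta\le3\big[F(\sqrt{1+4r^2})-F(1)\big]\le6r^2w_t .\qquad∎$$

### E. Proof of Lemma 4

Write $\Gamma=\Gamma_t$, $X=X_t$, $c=c_t$ and $\underline c=\underline c_t$.

*Step 1: decomposition.* Given the history before round $t$, the true law of $\theta$ is $\mathcal N(a,\Gamma)$ with $a=\Gamma(\theta_*+Y_t)$. The algorithm samples from $\mathcal N(a+\Gamma e,\Gamma)$. So we can write its sample as

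$$\tilde\theta_t=\theta'+\Gamma e,\qquad \theta'=a+\xi,\qquad \xi=\Gamma^{1/2}Z .$$

Given the history, $\theta'$ and $\theta$ have the same law. Hence $\theta'\sim\mathcal N(\theta_*,I)$ unconditionally. Also, $X$ and $\theta$ are conditionally independent given the history. Therefore

$$\mathrm{reg}_t=\mathbb E\big[h(\theta')-X^Ta\big]=M+\mathbb E[X^T\xi],\qquad M:=\mathbb E\big[h(\theta')-X^T\theta'\big]\ge0 .$$

*Step 2: the term $M$.* Since $X$ is optimal for $\theta'+\Gamma e$, inequality (1) gives

$$h(\theta')-X^T\theta'\le\big(X-x^*(\theta')\big)^T\Gamma e\le c\|e\|\,\|X-x^*(\theta')\| .$$

By Lemma 3,

$$M\le6c^2\|e\|^2w_t. \tag{10}$$

*Step 3: upper bounds.* For every real $\alpha$ we have $X^T(\theta'+\alpha\xi)\le h(\theta'+\alpha\xi)$. Since $\mathbb E[X^T\theta']=F(1)-M$, this gives

$$\alpha\,\mathbb E[X^T\xi]\le\mathbb E\,h\big(a+(1+\alpha)\xi\big)-F(1)+M. \tag{11}$$

Let $\alpha>0$ and $u=(2\alpha+\alpha^2)c$. By (1), $(1+\alpha)^2\Gamma\preceq\Gamma+uI$. Lemma 2 and (11) yield

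$$\mathrm{reg}_t\le\frac{F(\sqrt{1+u})-F(1)}\alpha+\Big(1+\frac1\alpha\Big)M. \tag{12}$$

By (10) and the first bound in (7),

$$\mathrm{reg}_t\le cw_t\Big(1+\frac\alpha2\Big)+6\Big(1+\frac1\alpha\Big)c^2\|e\|^2w_t .$$

Take $\alpha=\sqrt{12c}\,\|e\|$, or let $\alpha\downarrow0$ if $e=0$. Since $\sqrt{12}<4$, this proves (2).

For (3), take $\alpha=\varepsilon\sqrt c\le1$, so that $u\le3\alpha c$. By (12) and the second bound in (7),

$$\mathrm{reg}_t\le c\rho_t+\frac{\alpha cw_t}2+\frac{45}4\sqrt d\,w_t\alpha c^2+\frac{2M}\alpha\le c\rho_t+D_t .$$

*Step 4: lower bound.* Keep $\alpha=\varepsilon\sqrt c$, and now put $u=(2\alpha-\alpha^2)\underline c$. Then $0\le u\le\min\{1,2\alpha c\}$, and (1) gives $(1-\alpha)^2\Gamma\preceq\Gamma-uI$. Apply (11) with $-\alpha$, then Lemma 2 with $-u$, then (8) and (10):

$$\begin{aligned}\mathrm{reg}_t\ge\mathbb E[X^T\xi]&\ge\frac{F(1)-F(\sqrt{1-u})-M}\alpha\\&\ge\underline c\rho_t-\frac{\alpha cw_t}2-20\sqrt d\,w_t\alpha c^2-\frac M\alpha\ \ge\ \underline c\rho_t-D_t .\qquad∎\end{aligned}$$

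### F. Proof of Lemma 5

Let $e_s=\bar\theta_s-\theta_*$, and let $q_s$ be the $s$-th summand of $\Lambda$. In every task, $\Gamma_{n+1}\preceq\Gamma_n\preceq c_nI$. Lemma 1 therefore gives $S_s\preceq S_1$ and $S_s\preceq q_sI$.

When $\mu_*\sim Q$, the law of $e_s$ given $H_{1:s-1}$ is $\mathcal N(0,S_s)$. Hence

$$\mathbb E\exp\big(\|e_s\|^2/(4q_s)\big)\le\mathbb E\exp(\|Z\|^2/4)=2^{d/2}.$$

The ratio $\mathcal E/\Lambda$ is the average of the variables $\mathbb E[\|e_s\|^2/q_s\mid\mu_*]$ with weights $q_s/\Lambda$. Two applications of Jensen's inequality give $\mathbb E\exp(\mathcal E/(4\Lambda))\le2^{d/2}$. Markov's inequality proves the first claim.

For the second claim, fix $\mu_*$. Let $a_j=\Gamma_{n+1}(\theta_*+Y_{n+1})$, computed in task $j$, so that $a_j=\mathbb E[\theta_j\mid\theta_*,H_{1:j}]$. The vectors $a_j-\theta_*$ are martingale differences with $\mathbb E\|a_j-\theta_*\|^2\le d$. By Lemma 1,

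$$S_{j+1}^{-1}e_{j+1}=S_j^{-1}e_j+(a_j-\theta_*),$$

and so

$$e_s=S_sS_1^{-1}e_1+S_s\sum_{j<s}(a_j-\theta_*).$$

Since $S_s^2\preceq q_sS_s\preceq q_sS_1$, the first term has squared norm at most $q_s\,e_1^TS_1^{-1}e_1$. The second has mean squared norm at most $q_s^2(s-1)d\le2dq_s$, because $c_n\le1/2$. Thus

$$\mathbb E\big[\|e_s\|^2\,\big|\,\mu_*\big]\le2q_s\big(2d+e_1^TS_1^{-1}e_1\big).$$

Finally, $e_1^TS_1^{-1}e_1=v^{-2}(\mu_*-\mu_Q)^T\Sigma_Q^{-1}(\mu_*-\mu_Q)$. Summing over $s$ completes the proof. ∎

### G. Proof of Theorem 1

By Lemma 5, it suffices to prove (4) and (5) for each $\mu_*$ with $\mathcal E\le U$.

Given $\mu_*$ and $H_{1:s-1}$, the vector $e_s$ is fixed and $\theta_s\sim\mathcal N(\theta_*,I)$. So Lemma 4 applies to task $s$ with $e=e_s$. By the Cauchy–Schwarz inequality, $\sum_s\mathbb E[\|e_s\|\mid\mu_*]\le\sqrt{mU}$. Summing (2) over $s$ and $t$, using (9), and multiplying by $v$ gives (4).

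Summing (3) in the same way gives (5) with error at most

$$vw(1+3\kappa)\big(21\sqrt d\,m\varepsilon+12U/\varepsilon\big).$$

If $U\le m\sqrt d$, take $\varepsilon=(U/(m\sqrt d))^{1/2}$. The last factor then equals $33d^{1/4}\sqrt{mU}$. Otherwise take $\varepsilon=1$, and it is at most $33U$. ∎

### H. Proof of Theorem 2

In Meta-TS, the error of the prior mean in task $s$ is $e_s+S_s^{1/2}Z_s$, where $Z_s$ is a fresh standard Gaussian vector. Given $\mu_*$, its mean squared norm is at most $\mathbb E[\|e_s\|^2\mid\mu_*]+dq_s$. These bounds sum to $\mathcal E+d\Lambda$. Now repeat the proof of Theorem 1, conditioning also on $Z_s$. ∎

### I. Proof of Theorem 3

Given $\mu_*$, the earlier tasks are independent of $\theta_s$. They can therefore be treated as internal randomness of the agent, and it suffices to consider one task. For any agent, the posterior in round $t$ is $\mathcal N(a,\Gamma_t)$ with $a=\Gamma_t(\theta_*+Y_t)$. The expected reward in that round is at most $\mathbb E\,h_t(a)$.

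(a) Since $\Gamma_t\succeq\underline c_tI$, Lemma 2 applies with $\Gamma'=0$ and $u=-\underline c_t$. It gives $\mathbb E\,h_t(a)\le F(\sqrt{1-\underline c_t})$. By (8), the regret in round $t$ is at least

$$\underline c_t\rho_t/2-5\sqrt d\,w_t\underline c_t^2 .$$

Summing and using (9) proves the first claim.

For the second claim, note that $\frac12\|\theta-\theta_*\|^2\le\|\theta\|^2+\|\theta_*\|^2$. So the density of $\mathcal N(\theta_*,I)$ is at least $2^{-d/2}\exp(-\|\theta_*\|^2)$ times that of $\mathcal N(0,I/2)$. The integrand defining $\rho_t$ is nonnegative. Its mean is $w_t/\sqrt2$ when $\theta,\theta'$ are independent $\mathcal N(0,I/2)$ vectors. Applying the density bound to both vectors proves the claim.

(b) Let $f_1,\dots,f_d$ be the standard basis, with indices taken modulo $d$. In round $2j-1$, all arms have context $f_j$. In round $2j$, the $2^\ell$ arms are

$$\ell^{-1/2}\big(\pm f_j\pm f_{j+1}\pm\dots\pm f_{j+\ell-1}\big).$$

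In each period of $2d$ rounds, the odd rounds add $I$ to $B(t)$. Hence

$$\lambda_{\min}(B(t))\ge1+\Big\lfloor\frac{t-1}{2d}\Big\rfloor\ge\frac{t-1}{2d},$$

so Assumption 1 holds with $\kappa=2d$.

Whatever arms are pulled, each period adds exactly $2$ to every diagonal entry of $B(t)$. Therefore

$$(\Gamma_t)_{ii}\ge1/B(t)_{ii}\ge\gamma_t:=d/(3d+t).$$

Apply Lemma 2 in dimension one to the pair $(a_i,(\Gamma_t)_{ii})$, with $\Gamma'=0$ and $u=-\gamma_t$. Given $\theta_*$, it yields $\mathbb E|a_i|\le\mathbb E|\theta_{*,i}+\sqrt{1-\gamma_t}\,\zeta|$.

In an even round, $h_t(\theta)$ is $\ell^{-1/2}$ times a sum of $\ell$ terms $|\theta_i|$. Averaged over $\theta_*\sim\mathcal N(0,I)$, the regret of that round is thus at least

$$\sqrt\ell\,\sqrt{2/\pi}\,\big(\sqrt2-\sqrt{2-\gamma_t}\big)\ge\frac{\sqrt\ell\,\gamma_t}{2\sqrt\pi}.$$

To finish, use $\sum_{j=1}^{\lfloor n/2\rfloor}\gamma_{2j}\ge\frac d2\log\frac{n+3d+1}{3d+2}$ and $4\sqrt\pi<8$. ∎

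### J. Proof of Theorem 4

(a) Fix a task with parameter $\theta$, and let $\Delta_t=h_t(\theta)-X_t^T\theta$. Expectations include $\mu_*\sim Q$. For every $\varepsilon>0$,

$$\Delta_t\le\Delta_t\mathbf 1\{\Delta_t\le\varepsilon\}+\Delta_t^2/\varepsilon. \tag{13}$$

*Small gaps.* Let $X=X_t$ if $\Delta_t\le\varepsilon$, and $X=x_t^*(\theta)$ otherwise. The gap of $X$ is $\Delta_t\mathbf 1\{\Delta_t\le\varepsilon\}$. By separation, this gap is at most $(\varepsilon/\eta)\|X-x_t^*(\theta)\|$. Lemma 3, applied given $\mu_*$, bounds its mean by $6w\varepsilon^2/\eta^2$.

*Large gaps.* This step uses the probability matching argument of [3] and the elliptical potential argument of [19]. Given the full history, $\theta$ and the AdaTS sample $\tilde\theta_t$ are i.i.d. Gaussian vectors with some covariance $C_t\preceq(1+q)I$. Put $\sigma_t(x)^2=x^TC_tx$, which is at most $\bar\sigma^2$ for every arm.

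For $x_i(t)\ne0$, the variable $\zeta_i=x_i(t)^T(\theta-\tilde\theta_t)/(\sqrt2\,\sigma_t(x_i(t)))$ is conditionally standard Gaussian. For $x_i(t)=0$, set $\zeta_i=0$. Write $x^*=x_t^*(\theta)$ and $\beta=2\log(kn)$. Since $0\le\Delta_t\le(x^*-X_t)^T(\theta-\tilde\theta_t)$,

$$\begin{aligned}\Delta_t^2&\le4\big(\sigma_t(x^*)^2+\sigma_t(X_t)^2\big)\max_i\zeta_i^2\\&\le4\beta\big(\sigma_t(x^*)^2+\sigma_t(X_t)^2\big)+8\bar\sigma^2\big(\max_i\zeta_i^2-\beta\big)_+ .\end{aligned}$$

A union bound gives

$$\mathbb E\big(\max_i\zeta_i^2-\beta\big)_+\le\int_\beta^\infty k\exp(-y/2)\,dy=2/n .$$

The vectors $x^*$ and $X_t$ have the same conditional law, so

$$\sum_t\mathbb E\Delta_t^2\le8\beta\,\mathbb E\sum_t\sigma_t(X_t)^2+16\bar\sigma^2 .$$

Now $y\le(1+\bar\sigma^2)\log(1+y)$ on $[0,\bar\sigma^2]$, and $C_{t+1}^{-1}=C_t^{-1}+X_tX_t^T$. Hence

$$\sum_t\sigma_t(X_t)^2\le(1+\bar\sigma^2)\log\frac{\det C_1}{\det C_{n+1}}\le(1+\bar\sigma^2)\,d\log\Big(1+\frac{n\bar\sigma^2}d\Big).$$

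Therefore $\sum_t\mathbb E\Delta_t^2\le K$.

By (13), the normalized regret of the task is at most $6nw\varepsilon^2/\eta^2+K/\varepsilon$. If $w=0$, the regret is zero. Otherwise take $\varepsilon=(K\eta^2/(6nw))^{1/3}$ and use $2\cdot6^{1/3}<4$.

(b) As in the proof of Theorem 3, it suffices to consider one task and a randomized agent. Let $L(\theta)$ be its expected normalized regret on a fixed $\theta=(\theta^{(1)},\theta^{(2)})$. Arm 1 has mean zero. Arm 2 has mean $g_t(\theta)/\sqrt2$, where $g_t(\theta)=\theta^{(1)}+\theta^{(2)}t/n$.

Let $\varepsilon=n^{-1/3}\le1/8$. Fix $\theta$ in the rectangle $J=[-\frac34,-\frac12]\times[1,2]$, and put

$$\theta^+=\theta+(3\varepsilon,0),\qquad W=\{t\in[n]:-2\varepsilon\le g_t(\theta)\le-\varepsilon\}.$$

We have $g_0(\theta)\le-1/2$ and $g_n(\theta)\ge1/4$, and $g_t(\theta)$ increases by at most $2/n$ per round. Hence

$$|W|\ge n\varepsilon/2-1\ge\varepsilon^{-2}/4 .$$

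Let $N$ count the pulls of arm 2 up to round $\max W$. Under $\theta$, each such pull costs at least $\varepsilon/\sqrt2$. Under $\theta^+$, each pull of arm 1 during $W$ costs at least $\varepsilon/\sqrt2$.

If $\mathbb E_\theta N\ge\varepsilon^{-2}/32$, then $L(\theta)\ge1/(32\sqrt2\,\varepsilon)$.

Otherwise, Markov's inequality gives $\mathbb P_\theta(N\ge\varepsilon^{-2}/8)\le1/4$. The Kullback–Leibler divergence between the laws of the history up to round $\max W$ under $\theta$ and $\theta^+$ is

$$\tfrac94\varepsilon^2\,\mathbb E_\theta N\le9/128 .$$

By Pinsker's inequality, $\mathbb P_{\theta^+}(N\ge\varepsilon^{-2}/8)\le1/4+3/16<1/2$. So under $\theta^+$, with probability at least $1/2$, arm 1 is pulled at least $\varepsilon^{-2}/8$ times during $W$. This gives $L(\theta^+)\ge1/(16\sqrt2\,\varepsilon)$.

In both cases,

$$L(\theta)+L(\theta^+)\ge\frac{n^{1/3}}{32\sqrt2}.$$

Both $\theta$ and $\theta^+$ have squared norm at most $5$. The density of $\mathcal N(\theta_*,I)$ at these points is therefore at least $p=(2\pi)^{-1}\exp(-5-\|\theta_*\|^2)$. Since $L\ge0$ and $J$ has area $1/4$, integrating over $\theta\in J$ gives

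$$2\,\mathbb E\big[L(\theta_s)\,\big|\,\mu_*\big]\ge\frac p4\cdot\frac{n^{1/3}}{32\sqrt2}.$$

Multiplying by $mv$ completes the proof. ∎
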